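# Tight Bounds on the Number of Scalar Dynamics in Byzantine-resilient Non-Bayesian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byzantine consensus on vectors tolerates few faults. To identify one of $m$ hypotheses, the hierarchical algorithm of Mclaughlin, Ding, Erdogmus, and Su therefore runs a scalar trimmed-mean dynamic for every pair of hypotheses. We determine how far this cost can be reduced.

For monotone dynamics driven by fixed local statistics, which include theirs, exactly $\binom m2$ dynamics are needed in the worst case. This holds already for one Byzantine agent, whereas a single dynamic suffices without faults.

With arbitrary local processing, $m-1$ dynamics suffice throughout the hierarchy. We also consider adaptive protocols on complete networks whose messages pass through scalar filters. If the number $F$ of Byzantine agents is at least a constant times $\log m$, then with $K\le m-1$ filtered scalars the optimal success probability on the hardest network is exactly $(K+1)/m$. Finally, if every pair of hypotheses is separated by $D$ agents, we bound the required number of scalars from both sides by expressions exponential in $F^2/D$.

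## I. Introduction

In non-Bayesian learning [2], networked agents alternate between averaging their neighbors' states and incorporating private signals. Byzantine agents make the averaging step expensive, because the fraction of faults that vector consensus tolerates decays with the dimension [3].

Su and Vaidya [4] proposed replacing the belief vector by pairwise log-likelihood ratios, each protected by its own trimmed mean. Mclaughlin, Ding, Erdogmus, and Su [1] analyzed this rule and extended it to sub-networks joined by a parameter server. The resulting graph condition does not depend on $m$, but each agent maintains $m(m-1)$ scalars. Antisymmetry saves a factor of two. We ask whether anything more can be saved.

On upper bounds, the closest work is the min-rule of Mitra, Richards, and Sundaram [5]. It filters $m$ coordinates and propagates the rejection of false hypotheses, under a different graph condition. Our algorithm adapts that idea to the setting of [1].

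On lower bounds, which are our main contribution, we know of no earlier result on the number of scalar dynamics. The bounds for permutation-invariant aggregation in [6] concern optimization error. Our adversary gives answers that fit many hypotheses at once, as in statistical query lower bounds [7], [8]. The threshold $D\approx F^2$ has a known counterpart for counting queries with bounded additive noise [9]–[11]. In our problem, messages are unbounded reals, aggregation is nonlinear, and all distortion must be produced by one fixed set of $F$ agents.

**Contributions.**

- We show that the pairwise design is exactly optimal among monotone dynamics with fixed local statistics. For every $F\ge1$, some network satisfying the assumptions of [1] needs $\binom m2$ dynamics (Theorem 1).
- We show that a nonlinear innovation reduces the count to $m-1$ (Theorem 2). For $F\ge 2400\ln m$, we prove that adaptive use of scalar filters cannot, in the worst case, beat testing the hypotheses one at a time (Theorem 3).
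- We quantify the effect of redundant observations (Theorem 4). The $F+1$ sub-networks assumed in [1] jointly have enough redundancy for $O(\log m)$ scalars, although each alone may need $m-1$.

## II. System and Threat Models

### A. System Model

We use the model of [1, Section VI]. There are $N$ agents, divided into $M$ sub-networks, and a reliable parameter server (PS). Each sub-network is a fixed directed graph, and $\mathcal I_j$ is the set of in-neighbors of agent $j$. Iterations are synchronous. Sub-networks communicate only through the PS, once every $\Gamma$ iterations.

### B. Threat Model

Before the execution, the adversary corrupts a set $\mathcal A$ of at most $F$ agents. The other agents are *normal*. The adversary knows the truth, the algorithm, and the execution so far, including the current messages. It may randomize and may send different values to different receivers. We assume $F\ge1$ unless stated otherwise.

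## III. Social Learning Problem

The truth $\theta^*$ lies in $\Theta=\{\theta_1,\dots,\theta_m\}$, where $m\ge2$. Agent $j$ observes signals $s^j_t\sim\ell_j(\cdot\mid\theta^*)$, independently across agents and time. Log-likelihood ratios are bounded, and all maps below are measurable.

Agent $j$ *separates* $\theta$ and $\theta'$ if $\ell_j(\cdot\mid\theta)\ne\ell_j(\cdot\mid\theta')$. The *redundancy* of a network is the minimum, over pairs of hypotheses, of the number of agents that separate the pair.

**Definition 1.** A *reduced graph* [12] is obtained by deleting $\mathcal A$ and then at most $F$ further incoming links at each agent. A *source component* is a strongly connected component that no link enters. A network is *good* if, for every $|\mathcal A|\le F$, each reduced graph has exactly one source component, and each pair of hypotheses is separated by an agent in that component.

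These are Assumptions 3 and 4 of [1], imposed for every possible $\theta^*$. Their Assumption 5 is the following.

**Assumption 1.** The set $\mathcal C$ of good sub-networks has at least $F+1$ members.

**Lemma 1.** *In a good network, every in-degree and the redundancy are at least $2F+1$. A complete network with at least $3F+1$ agents and redundancy at least $2F+1$ is good.*

Agents in $\mathcal C$ run recursions of the form
$$r^j_t=\mathrm{Trim}^j_t+g^j_t,\qquad r^j_0=0. \tag{1}$$
To compute $\mathrm{Trim}^j_t$, agent $j$ discards the $F$ largest and $F$ smallest received values $\tilde r^u_{t-1}$, $u\in\mathcal I_j$. It then averages the rest together with $r^j_{t-1}$. The algorithm of [1] uses, for each ordered pair, the innovation
$$g^j_t(\theta,\theta')=\sum_{\tau=1}^t\ln\frac{\ell_j(s^j_\tau\mid\theta)}{\ell_j(s^j_\tau\mid\theta')}. \tag{2}$$

**Remark 1 (Scope).** In [1], each good sub-network learns on its own, and the PS only informs agents outside $\mathcal C$. Our lower bounds concern such a sub-network. Taking $F+1$ copies gives a system that satisfies Assumption 1. The bounds do not cover designs in which the PS feeds information back into $\mathcal C$; see Remark 6.

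## IV. Scalar Filters in the Presence of Byzantine Agents

**Definition 2.** A *filter* is a real function of finitely many real arguments that is symmetric, continuous, and nondecreasing in each argument.

Trimmed means, medians, other order statistics, and clipped means are filters. For a vector $v$, let $H(v,a)$ be the number of its entries that exceed $a$.

**Lemma 2 (Masking).** *Let $v^\theta\in\mathbb R^d$, $\theta\in X$, be a nonempty finite family such that*
$$H(v^\theta,a)\le H(v^{\theta'},a)+F\qquad\text{for all }\theta,\theta'\in X,\ a\in\mathbb R. \tag{3}$$
*Then there is $w\in\mathbb R^{d+F}$ with the following property. For every filter $T$ on $\mathbb R^{d+F}$ and every $\theta\in X$, some $z\in\mathbb R$ satisfies*
$$T(v^\theta,z,\dots,z)=T(w).$$

Thus $F$ Byzantine in-neighbors can make the receiver act as if it had received the same vector under every hypothesis in $X$. A sufficient condition for (3) is
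$$|\{u:v^\theta_u>v^{\theta'}_u\}|\le F\qquad\text{for all }\theta,\theta'\in X. \tag{4}$$

## V. Non-Bayesian Learning: Fixed Local Statistics

**Definition 3.** A *monotone dynamic* has deterministic initial values and updates
$$r^j_t=\Psi^j_t\Big((\tilde r^u_{t-1})_{u\in\mathcal I_j};\ r^j_{t-1},\,h_j(s^j_1),\dots,h_j(s^j_t)\Big).$$
Here $h_j$ is a real statistic of one signal. The map $\Psi^j_t$ is nondecreasing in every argument and is a filter in its first block of arguments. A *$k$-scheme* runs $k$ monotone dynamics in parallel. Each agent decides by an arbitrary function of its own signals and its own $k$ trajectories.

The statistics, updates, and decisions may all be tailored to the graph and to every agent's likelihoods. The class contains (1)–(2), as well as variants with other filters, nonnegative step sizes, or forgetting factors.

Call $X\subseteq\Theta$ *confusable* if there are attacks, one for each $\theta\in X$, under which some fixed normal agent's signals and trajectories have the same joint law. At any time, that agent is then correct with probability at most $1/|X|$ under some $\theta\in X$.

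**Theorem 1.** *Let $m\ge2$ and $F\ge1$.*

*(a) On every good network, there is a $\binom m2$-scheme under which, almost surely, all normal agents are eventually correct.*

*(b) There is a good network with $O(F(F+\log m))$ agents and binary signals on which every scheme with $k<\binom m2$ has a confusable pair.*

*(c) If $F+1\ge10\ln m$, there is a good complete network with $3F+1$ agents on which every $k$-scheme has a confusable set of size at least $m^2/(m+2k)$.*

Part (a) is due to [1], [4], and we include a short proof. For the lower bounds, we use that a statistic of a binary signal is either nondecreasing or nonincreasing. We design the likelihoods so that every pair of hypotheses requires its own pattern of these orientations.

**Remark 2.** Trimming the $m$ unnormalized log-beliefs coordinatewise is an $m$-scheme. By (b), it can fail whenever $m\ge4$. On the network in (c), it leaves at least $m/3$ hypotheses confusable.

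**Remark 3.** The trade-off in (c) is attained. Suppose $\lambda$ divides $m$, split $\Theta$ into $\lambda$ equal groups, and run the pairwise dynamics within each group. Then $m^2/(m+2k)=\lambda$. At most $\lambda$ hypotheses win all their comparisons, and eventually $\theta^*$ is among them.

**Remark 4.** For $F=0$, one dynamic suffices. Take $g^j_t=h_j(s^j_t)$ in (1), with $h_j$ bounded. The powers of the averaging matrix converge geometrically to $\mathbf 1\nu^\top$, where $\nu$ is positive on the source component. Hence $r^j_t/t\to\sum_u\nu_u\mathbb E_{\theta^*}h_u$ almost surely. Equality of this limit under two hypotheses confines $(h_u)_u$ to a hyperplane, so some choice makes all $m$ limits distinct. One Byzantine agent therefore raises the worst-case count from $1$ to $\binom m2$.

## VI. Non-Bayesian Learning: Arbitrary Local Processing

Theorem 1 can be bypassed by combining several statistics before they enter a dynamic.

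> **Algorithm 1.** For each $\theta\ne\theta_m$, all agents start from $r^j_0(\theta)=0$.
>
> 1. Agents in $\mathcal C$ run (1) with $g^j_t(\theta)=\max_{\theta'\in\Theta}g^j_t(\theta',\theta)\ge0$.
> 2. Every $\Gamma$ iterations, the PS draws fresh representatives as in [1]. If $M\ge2F+1$, it draws one uniformly from each sub-network. Otherwise it draws one uniformly from each member of $\mathcal C$, and a uniform set of $2F+1-|\mathcal C|$ agents outside $\mathcal C$, which are assumed to exist.
> 3. The PS discards the $F$ largest and $F$ smallest reports and averages the rest. Representatives outside $\mathcal C$ adopt this average. Other agents outside $\mathcal C$ keep their values.
>
> At time $t$, agent $j$ outputs the first $\theta\neq\theta_m$ with $r^j_t(\theta)\le t$. If there is none, it outputs $\theta_m$.

**Theorem 2.** *Under Assumption 1, the following holds almost surely for every normal agent $j$ and every $\theta\ne\theta_m$:*
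$$\sup_t r^j_t(\theta)<\infty\ \text{ if }\theta=\theta^*,\qquad \liminf_{t\to\infty}\frac{r^j_t(\theta)}{t^2}>0\ \text{ if }\theta\ne\theta^*.$$
*In particular, all normal agents are eventually correct.*

For agents outside $\mathcal C$, this gives divergence along all times, whereas [1, Theorem 3] gives it along a subsequence.

With arbitrary local processing, several dynamics can take turns on one coordinate. The quantity to bound from below is then dimension times rounds.

**Definition 4.** A *filtered protocol with budget $K$* on a complete network consists of $K$ exchanges at prescribed times. In each exchange, every agent broadcasts one real number, chooses a filter, and records the filter's output on the received values. Messages, filters, and final decisions may depend arbitrarily on the agent's signals, private coins, and earlier records. The number of signals is unrestricted.

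**Theorem 3.** *Let $0\le K\le m-1$, and let $\theta^*$ be uniform on $\Theta$.*

*(a) On every good complete network and for every $\delta>0$, some protocol with budget $K$ makes all normal agents correct with probability at least $(K+1)/m-\delta$.*

*(b) If $F\ge2400\ln m$, there is a good complete network with at most $5F$ agents on which every protocol with budget $K$ admits an attack that makes a fixed normal agent correct with probability at most $(K+1)/m$.*

**Remark 5.** The bound measures the cost of scalar filtering, not of bandwidth. Suppose every agent broadcasts the index of its maximum-likelihood estimate after many signals. A receiver of the raw messages finds $\theta^*$ in one exchange, since it is the only hypothesis consistent with all but $F$ reports. With filters, $m-1$ exchanges are needed, even though messages have unlimited precision.

## VII. Non-Bayesian Learning: Redundant Observations

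For $D\ge2F+1$, consider complete networks with at least $3F+1$ agents and redundancy at least $D$. Let $K^*(m,F,D)$ be the least budget that, on every such network, allows arbitrarily small error probability for all truths and attacks.

**Theorem 4.** *There is an absolute constant $c>0$ such that*
$$c\min\Big\{\frac{m}{D\ln D},\ e^{F^2/(64D)}\Big\}\le K^*(m,F,D)\le\min\Big\{m-1,\ \big\lceil4e^{36F^2/D}\ln m\big\rceil\Big\}.$$

For $m\ge D^3$, the budget is therefore polylogarithmic in $m$ if and only if $F^2/D=O(\log\log m)$. It is $m^{\Omega(1)}$ if and only if $F^2/D=\Omega(\log m)$. The upper bound also shows that Theorem 3(b) requires $F=\Omega(\log m)$. We do not determine the constant in the exponent, or whether the factor $\ln m$ is needed.

**Remark 6.** By Lemma 1, the sub-networks in Assumption 1 jointly have redundancy at least $(F+1)(2F+1)>2F^2$. The proof of the upper bound applies equally to an outside receiver. A PS that knows the likelihoods and polls all these agents can thus identify $\theta^*$ from $O(\log m)$ trimmed means. By Theorem 3, each sub-network may need $m-1$ when it works alone.

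## Appendix A. Good Networks and Filters

### A. Proof of Lemma 1

A good network has more than $F$ agents, since the empty graph has no source component.

Suppose agent $j$ has $d\le2F$ in-neighbors. Corrupt $(d-F)_+$ of them, which leaves some normal agent other than $j$. Cut all remaining links into and out of $j$. This reduced graph has at least two source components, a contradiction. In particular, the network has at least $2F+2$ agents.

Suppose the set $S$ of agents separating some pair has size at most $2F$. Corrupt $(|S|-F)_+$ of them and cut all links out of the rest. The nonempty complement of $S$ then contains a source component, again a contradiction.

For the second statement, observe that in any reduced graph,
$$\text{a member of a source component has at most $F$ normal in-neighbors outside it,} \tag{5}$$
where in-neighbors refer to the original graph. In a complete network, a source component therefore omits at most $F$ normal agents. There are at least $2F+1$ normal agents, so any two source components intersect and hence coincide. Each pair is separated by at least $F+1$ normal agents, so one of them lies in the component. ∎

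### B. Proof of Lemma 2

Let $z_-$ and $z_+$ be the smallest and largest entries in the family. Form $\underline v^\theta$ by appending $F$ copies of $z_-$ to $v^\theta$ and sorting. Form $\overline v^\theta$ in the same way with $z_+$.

For $z_-\le a<z_+$, condition (3) gives $H(\underline v^\theta,a)\le H(\overline v^{\theta'},a)$. For all other $a$, the two counts are equal. Since the vectors are sorted, $\underline v^\theta\le\overline v^{\theta'}$ coordinatewise.

Let $w$ be the coordinatewise maximum of the vectors $\underline v^\theta$. Then $\underline v^\theta\le w\le\overline v^\theta$ for every $\theta$. By symmetry and monotonicity,
$$T(v^\theta,z_-,\dots,z_-)\le T(w)\le T(v^\theta,z_+,\dots,z_+).$$
The intermediate value theorem gives $z$. For definiteness, take the least solution in $[z_-,z_+]$. ∎

## Appendix B. Convergence of the Dynamics

Every value retained after trimming lies between the smallest and largest values sent by normal agents. We use this fact throughout.

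**Lemma 3.** *Run (1) on a good network. Suppose $g^j_t/t\to f_j\ge0$ for every normal $j$, and $W_1=\{j\text{ normal}:f_j>0\}$ meets the source component of every reduced graph obtained by deleting $\mathcal A$. Then $\liminf_t r^j_t/t^2>0$ for every normal $j$.*

*Proof.* Let $n$ be the number of agents. Obtain $W_{i+1}$ from $W_i$ by adding every normal agent with at least $F+1$ in-neighbors in $W_i$. The sequence stabilizes by $W_n$. If $W_n$ omitted some normal agents, we could cut all links from $W_n$ to them and obtain a source component disjoint from $W_1$. Hence $W_n$ contains all normal agents.

Put $f=\min_{j\in W_1}f_j$ and $\varepsilon=fn^{-n}/4$. Let $\mu_t$ be the smallest normal state. For large $t$, all normal innovations at times $t+1,\dots,t+n$ are at least $-\varepsilon t$, and those on $W_1$ are at least $ft/2$. With $W_0=\emptyset$, we claim that for $0\le i\le n$ and every normal $j$,
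$$r^j_{t+i}\ge\mu_t-i\varepsilon t+n^{1-i}\,\frac{ft}{2}\,\mathbf 1\{j\in W_i\}.$$

The case $i=0$ is immediate. Assume the claim for $i-1$. Every value averaged at time $t+i$ is at least $\mu_t-(i-1)\varepsilon t$, which settles the cases $j\in W_1$ and $j\notin W_i$. Any other $j$ has $F+1$ in-neighbors in $W_{i-1}$. Its $(F+1)$-st largest received value therefore obeys the bound for $W_{i-1}$. By Lemma 1 this value is retained, and its weight is at least $1/n$. This proves the claim.

Taking $i=n$ gives $\mu_{t+n}\ge\mu_t+n^{1-n}ft/4$. Summing along each residue class modulo $n$ proves the lemma. ∎

### A. Proof of Theorem 1(a)

Run (1)–(2) for one order of each pair. Trimming commutes with negation, so the negated trajectory is an execution for the other order. By the strong law,
$$g^j_t(\theta^*,\theta)/t\to\mathrm{KL}\big(\ell_j(\cdot\mid\theta^*)\,\|\,\ell_j(\cdot\mid\theta)\big). \tag{6}$$
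The limit is positive exactly when $j$ separates the pair. By Lemma 3, $r^j_t(\theta^*,\theta)\to\infty$ for all $\theta\ne\theta^*$. Eventually $\theta^*$ is the unique hypothesis that wins all its comparisons. ∎

### B. Proof of Theorem 2

*The true hypothesis.* Almost surely, each $g^j_t(\theta',\theta^*)$ is identically zero or tends to $-\infty$. Hence $g^j_t(\theta^*)=0$ eventually. From then on, the largest normal state in the system cannot increase.

*A false hypothesis, inside $\mathcal C$.* The ratio $g^j_t(\theta)/t$ converges to the limit in (6). By Lemma 3, there is $\kappa>0$ such that all normal states in $\mathcal C$ are at least $\kappa t^2$ for large $t$.

*A false hypothesis, at a general agent.* Innovations are nonnegative, so the smallest normal state in the system is nonnegative and nondecreasing. Call a fusion *clean* if all representatives from $\mathcal C$ are normal. In a clean fusion at a large time $\tau$, at least $F+1$ reports are at least $\kappa\tau^2$. So is the largest retained report, and the PS returns at least $\kappa\tau^2/N$.

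Each good network contains a normal agent. Hence, with a fixed positive probability, a block of $N$ consecutive fusions is entirely clean and samples every agent outside $\mathcal C$. These events are independent for disjoint blocks, and $[t/2,t]$ contains $\Omega(t)$ disjoint blocks. By the Borel–Cantelli lemma, almost surely $[t/2,t]$ contains a successful block for all large $t$. At the end of that block, and hence at time $t$, every normal state is at least $\kappa t^2/(4N)$. ∎

## Appendix C. Lower Bounds for Monotone Dynamics

### A. Likelihoods and coupling

Let $n\ge10\ln m$. We first choose bijections $\pi_1,\dots,\pi_n:\Theta\to\{1,\dots,m\}$ such that the sign vectors
$$\big(\operatorname{sgn}(\pi_i(\theta)-\pi_i(\theta'))\big)_{i=1}^n,\qquad\theta\ne\theta',$$
are distinct for distinct ordered pairs. Under a uniformly random bijection, two distinct ordered pairs receive the same sign with probability $0$, $1/3$, $1/2$, or $2/3$, depending on how they overlap. Since $m^4(2/3)^n<1$, a suitable choice exists.

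An agent of *type $i$* observes Bernoulli signals with parameter $\pi_i(\theta)/(m+1)$, so it separates all pairs. A *blind* agent observes fair coin flips. Write $p_j(\theta)$ for the parameter of agent $j$.

Couple the executions under different hypotheses by setting
$$s^{j,\theta}_t=\mathbf 1\{U^j_t\le p_j(\theta)\},$$
where the $U^j_t$ are independent and uniform on $[0,1]$. The adversary can realize this coupling online. It draws $U^j_t$ from its conditional law given the observed signal, and then simulates the other executions.

Fix one dynamic. Set $\sigma_j=1$ if $h_j(1)\ge h_j(0)$, and $\sigma_j=-1$ otherwise. A type-$i$ agent $j$ *favors* $(\theta,\theta')$ if $\sigma_j(\pi_i(\theta)-\pi_i(\theta'))>0$. It favors exactly one order of each pair, and for that order
$$h_j(s^{j,\theta}_t)\ge h_j(s^{j,\theta'}_t)\qquad\text{for all }t. \tag{7}$$
Because the sign vectors are distinct,
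$$\text{$n$ agents of types $1,\dots,n$ unanimously favor at most one ordered pair.} \tag{8}$$

### B. Proof of Theorem 1(b)

**The network.** Take a rooted tree in which every internal node has exactly $F+1$ children, with $n$ leaves, where $10\ln m\le n\le10\ln m+F$. Such a tree exists because expanding a leaf increases the number of leaves by $F$. Give the leaves the types $1,\dots,n$, make the internal nodes blind, and direct all links toward the root.

The network consists of $2F+1$ copies of this tree and a *core* of $3F+1$ blind agents, in the spirit of the core networks of [12]. Every core agent sends to every other agent. Every root sends to every core agent. The total size is $O(F(F+\log m))$.

**The network is good.** By (5), a source component omits at most $F$ normal core agents. There are at least $2F+1$ of these, so the source component is unique and contains a core agent.

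At least $F+1$ trees contain no Byzantine agent. By (5), the root of one of them lies in the component. By (5) again, so does one of its $F+1$ children. Continuing downward, the component contains a leaf, which separates all pairs.

**Choosing the pair.** In a given dynamic, an internal node *favors* an ordered pair if all its children do. Core agents favor nothing. The dynamic *serves* an ordered pair if at least $F+1$ roots favor it.

By (8), each of the $2F+1$ roots favors at most one ordered pair. Hence each dynamic serves at most one. If $k<\binom m2$, some pair $\{\theta,\theta'\}$ is served in neither order by any dynamic.

**The attack.** Corrupt $F$ core agents. In each dynamic, the adversary maintains the following relations at every normal agent:
$$r^{j,\theta}_t\ \begin{cases}\ge r^{j,\theta'}_t&\text{if $j$ favors }(\theta,\theta'),\\ \le r^{j,\theta'}_t&\text{if $j$ favors }(\theta',\theta),\\ =r^{j,\theta'}_t&\text{otherwise.}\end{cases} \tag{9}$$
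They hold at $t=0$. Assume that they hold at $t-1$.

Suppose $j$ favors $(\theta,\theta')$. Its normal in-neighbors are core agents, whose states agree, and its children, if any, which favor the same pair. The Byzantine agents send $0$ in both executions. Every argument of $\Psi^j_t$ is then at least as large under $\theta$ as under $\theta'$, using (7) if $j$ is a leaf. Monotonicity gives (9). The reverse order is symmetric.

Suppose $j$ favors neither order. Then $j$ is blind, and its signals and previous state agree in the two executions. It therefore applies the same filter in both. At most $F$ of its in-neighbors favor each order. For an internal node this holds by definition, and for a core agent it holds because the pair is not served. Its two vectors of normal messages thus satisfy (4). All $F$ Byzantine agents are its in-neighbors, so Lemma 2 lets them equalize the two outputs.

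A normal core agent consequently has identical signals and trajectories in the two coupled executions. ∎

### C. Proof of Theorem 1(c)

Let $n=F+1$. Take the complete network on $n$ agents of types $1,\dots,n$, another $F$ agents of type $1$, and $F$ blind agents. It is good by Lemma 1. Corrupt the $F$ additional type-$1$ agents.

Join two hypotheses by an edge if, in some dynamic, all $n$ normal typed agents favor the same order of that pair. By (8), this graph has at most $k$ edges. Turán's theorem states that a graph with $m$ vertices and average degree $\bar d$ has an independent set of size at least $m/(1+\bar d)$. We obtain an independent set $X$ with $|X|\ge m^2/(m+2k)$.

We maintain (9) simultaneously for all pairs in $X$, where blind agents favor nothing. Suppose it holds at $t-1$. Each ordered pair in $X$ is favored by at most $F$ normal agents. Hence the normal messages received by any agent $j$ satisfy (4) over $X$.

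Let $w$ be the vector given by Lemma 2. Under each $\theta\in X$, the adversary can force
$$r^{j,\theta}_t=\Psi^j_t\big(w;\ r^{j,\theta}_{t-1},h_j(s^{j,\theta}_1),\dots,h_j(s^{j,\theta}_t)\big).$$
Monotonicity and (7) now give (9) at time $t$. A blind agent thus has the same signals and trajectories under all $\theta\in X$. ∎

## Appendix D. Filtered Protocols

### A. Upper bounds in Theorems 3 and 4

Let the network have $n$ agents. A *query* assigns to each agent $j$ a function $b_j:\Theta\to\{0,1\}$ that takes equal values on hypotheses that $j$ does not separate. Put $S(\theta)=\sum_jb_j(\theta)$.

Each normal agent broadcasts $b_j$ evaluated at its maximum-likelihood estimate. After enough signals, with probability at least $1-\delta$, no normal agent separates its estimate from $\theta^*$. We work on this event, so each normal message equals $b_j(\theta^*)$.

A receiver takes all $n$ values, including its own, discards the $F$ largest and $F$ smallest, and sums the rest. The result $Y$ satisfies
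$$S(\theta^*)-2F\le Y\le S(\theta^*). \tag{10}$$
Indeed, retained values lie in $[0,1]$, so clipping the Byzantine values to $[0,1]$ does not change $Y$. By monotonicity, the extremes occur when those values are all $0$ or all $1$. If the resulting vector has $o$ ones, then $|o-S(\theta^*)|\le F$ and $Y=\min\{(o-F)_+,\,n-2F\}$. This gives (10).

**Testing one hypothesis at a time.** In query $i\le K$, let $b_j(\theta)=1$ exactly when $j$ separates $\theta$ from $\theta_i$. By (10), $Y\le0$ if $\theta^*=\theta_i$, and $Y\ge1$ otherwise. Output $\theta_i$ if test $i$ gives $Y\le0$, and output $\theta_{K+1}$ if no test does. This is correct whenever $\theta^*\in\{\theta_1,\dots,\theta_{K+1}\}$. It proves Theorem 3(a) and $K^*\le m-1$.

**Random queries.** For each agent, assign independent fair bits to its classes of unseparated hypotheses. If exactly $d\ge D$ agents separate $\theta$ and $\theta'$, then $S(\theta)-S(\theta')+d$ has law $P=\mathrm{Bin}(2d,1/2)$.

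Put $a=2F+1\le d$, $E=[d+a,\infty)$, and $Q=\mathrm{Bin}(2d,\frac{d+a}{2d})$. A binomial law with integer mean has that mean as a median [13], so $Q(E)\ge1/2$. Bounding each Bernoulli divergence by the $\chi^2$ divergence gives $\mathrm{KL}(Q\|P)\le2a^2/d$. By data processing,
$$\frac{2a^2}{d}\ge\frac12\ln\frac1{P(E)}-\ln2.$$
Counting both tails and using $a\le3F$, we get
$$\Pr\big(|S(\theta)-S(\theta')|\ge2F+1\big)\ge\tfrac12e^{-36F^2/D}.$$

With $\lceil4e^{36F^2/D}\ln m\rceil$ independent queries, a given pair never achieves this gap with probability at most $m^{-2}$. Hence some fixed list of queries achieves it for every pair. For that list, $\theta^*$ is the only hypothesis consistent with all the inequalities (10). ∎

### B. From codes to lower bounds

Let $\Theta_0\subseteq\Theta$, and let $x^\theta\in\{\pm1\}^n$, $\theta\in\Theta_0$, be a code of minimum distance $d\ge F+1$. Its *network* is the complete graph on three groups of agents:

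- There are $n$ *coded* agents. Under $\theta\in\Theta_0$, agent $j$ observes Bernoulli signals with parameter $\frac12+\frac14x^\theta_j$. The hypotheses outside $\Theta_0$ receive distinct parameters in $(\frac14,\frac34)$.
- There are $F$ agents that separate all pairs. The adversary corrupts them.
- There are $F$ blind agents.

The redundancy is at least $d+F$, so the network is good by Lemma 1.

Call the code *$L$-maskable* if the following holds for every table of reals $v_j(\pm1)$, $1\le j\le n$. After deleting at most $L$ hypotheses from $\Theta_0$, the vectors $v^\theta=(v_j(x^\theta_j))_j$ satisfy (3), and they still do if any one coordinate is omitted.

**Lemma 4.** *Fix a blind agent in the network of an $L$-maskable code. Every protocol with budget $K$ admits an attack under which this agent's output $\hat\theta$ satisfies*
$$\sum_{\theta\in\Theta_0}\Pr\nolimits_\theta(\hat\theta=\theta)\le KL+1.$$

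*Proof.* We define a reference execution that does not involve the truth. It has one copy of each blind agent and two copies $(j,\pm1)$ of each coded agent. Copy $(j,b)$ observes signals with parameter $\frac12+\frac b4$. All signals and coins are independent. Initially $X=\Theta_0$.

At an exchange, the messages of the coded copies form a table. Remove from $X$ the first set of at most $L$ hypotheses, in a fixed ordering, that witnesses maskability.

For each normal receiver $j$ and each $\theta\in X$, form the vector of messages sent to $j$ by the blind agents and by the copies $(u,x^\theta_u)$, $u\ne j$. The blind messages do not depend on $\theta$, so these vectors satisfy (3). Let $w^j$ be given by Lemma 2, or let $w^j=0$ if $X$ is empty. Every copy of $j$ records the value of its chosen filter at $w^j$.

Now let the truth be $\theta\in\Theta_0$. Identify each real coded agent $j$ with the copy $(j,x^\theta_j)$, and each real blind agent with its only copy. The adversary simulates the remaining copies. As long as $\theta\in X$, Lemma 2 supplies Byzantine messages that make every real record equal the reference record. If $\theta$ is removed, the adversary sends zeros from then on. Therefore
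$$\Pr\nolimits_\theta(\hat\theta=\theta)\le\Pr\nolimits_{\rm ref}(\theta\text{ is removed})+\Pr\nolimits_{\rm ref}(\hat\theta=\theta).$$
Summed over $\theta$, the first terms total at most $KL$ and the second at most $1$. ∎

### C. Proof of Theorem 3(b)

Take $\Theta_0=\Theta$ and $n=\lceil(F+1)/0.48\rceil$. Then $n\ge5000\ln m$ and $n+2F\le5F$. We claim that some code has the following two properties.

1. All pairwise distances lie in $[0.48n,\,0.52n]$.
2. Let $(\theta,\theta')$ and $(\eta,\eta')$ be ordered pairs of distinct hypotheses, with $\theta\ne\eta$ and $\theta'\ne\eta'$. Then at least $0.105n$ coordinates satisfy
$$x^\theta_j=x^{\eta'}_j\ne x^{\theta'}_j=x^\eta_j. \tag{11}$$

Choose the words independently and uniformly. The sets $\{\theta,\eta'\}$ and $\{\theta',\eta\}$ are disjoint, so (11) has probability at least $1/8$ at each coordinate. The two properties exclude fewer than $m^4$ one-sided deviations, each of size at least $0.02n$. By Hoeffding's inequality, each has probability at most $e^{-n/1250}\le m^{-4}$. This proves the claim. The minimum distance is at least $0.48n\ge F+1$.

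We show that this code is $1$-maskable. Given a table, draw an arc $\theta\to\theta'$ if $v^\theta_j>v^{\theta'}_j$ for at least $F+1$ coordinates. Among the coordinates where the two words differ, this inequality then fails on at most
$$0.52n-(F+1)<0.04n+0.48$$
coordinates.

Suppose two arcs $\theta\to\theta'$ and $\eta\to\eta'$ have different tails and different heads. At a coordinate satisfying (11), both pairs of words differ, and the two arc inequalities are opposite. At least one of them fails there. Hence $0.105n<0.08n+0.96$, which is false because $n>40$.

Any two arcs therefore share their tail or their head. If two arcs have different heads, they share a tail. Every other arc has that tail too, since it cannot share both heads. Thus all arcs share a head or all share a tail.

Deleting that one hypothesis leaves no arcs. This is condition (4), which persists when a coordinate is omitted. Lemma 4 with $L=1$ completes the proof. ∎

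### D. Lower bound in Theorem 4

Put $n=4D$ and $m_0=\min\{m,\lfloor e^{D/4}\rfloor\}\ge2$. Draw $m_0$ independent uniform words in $\{\pm1\}^n$. By Hoeffding's inequality, some pair has distance less than $D$ with probability at most $\binom{m_0}2e^{-D/2}<1/2$.

A *signed ordering* consists of a permutation $\rho$ of the coordinates and signs $\sigma\in\{\pm1\}^n$. Call a word $x$ *unbalanced* for it if
$$\max_{i\le n}\Big|\sum_{l\le i}\sigma_{\rho(l)}x_{\rho(l)}\Big|>\frac{F-1}2.$$
By Hoeffding's maximal inequality, a uniform word is unbalanced with probability at most
$$q=2e^{-(F-1)^2/(32D)}.$$

Set $L_0=\lceil e^2m_0q+n\ln(2n)+1\rceil$. A given signed ordering has $L_0$ or more unbalanced words with probability at most $(em_0q/L_0)^{L_0}\le e^{-L_0}$. There are at most $(2n)^n$ signed orderings, so the total probability is at most $1/e$. Since $1/2+1/e<1$, some code has minimum distance at least $D$ and fewer than $L_0$ unbalanced words for every signed ordering.

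We show that this code is $2L_0$-maskable. Given a table, let $\alpha_j\le\beta_j$ be the two values of agent $j$, and choose $\sigma_j$ with $v_j(\sigma_j)=\beta_j$. Define
$$\bar H(a)=\tfrac12\sum_j\big(\mathbf 1\{\alpha_j>a\}+\mathbf 1\{\beta_j>a\}\big).$$
Agent $j$ contributes $\sigma_jx^\theta_j/2$ to $H(v^\theta,a)-\bar H(a)$ when $\alpha_j\le a<\beta_j$, and zero otherwise. Hence
$$H(v^\theta,a)-\bar H(a)=\frac12\sum_{j:\alpha_j\le a}\sigma_jx^\theta_j-\frac12\sum_{j:\beta_j\le a}\sigma_jx^\theta_j.$$

The two sums are partial sums for the signed orderings that sort the $\alpha_j$ and the $\beta_j$, respectively. Delete the words that are unbalanced for either ordering. Every remaining word has $|H(v^\theta,a)-\bar H(a)|\le(F-1)/2$ for all $a$. Any two remaining counts differ by at most $F-1$, and by at most $F$ after one coordinate is omitted. This proves maskability.

If budget $K$ allows arbitrarily small error, Lemma 4 gives $2KL_0+1\ge m_0$. For an absolute constant $c_1>0$, it follows that
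$$K\ge\frac{m_0}{4L_0}\ge c_1\min\Big\{\frac1q,\ \frac{m_0}{D\ln D}\Big\}.$$
Since $(F-1)^2\ge F^2/2-1$, we have $1/q\ge\frac13e^{F^2/(64D)}$. This proves the bound when $m_0=m$. Otherwise $m_0=\lfloor e^{D/4}\rfloor$, and
$$\frac{m_0}{D\ln D}\ge c_2e^{D/8}\ge c_2e^{F^2/(64D)}$$
for an absolute constant $c_2>0$, which proves the bound in this case too. ∎
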